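# Learning Continuous-Time Mean–Variance Portfolios in Mixing Markets: The Exact Long-Horizon Data Requirement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, at the level of exponential rates, what can be learned about a mean–variance (MV) problem with a long horizon $T$ from an independent training record of length $\kappa T$. The market is an unknown member of a known compact family of stationary models with continuous prices. We assume continuity of the family in total variation and a uniform mixing bound; the markets may be incomplete and have hidden factors. We prove that a positive, lower semicontinuous profile of variance decay rates is attainable if and only if one inequality holds for every prior on the family. The inequality involves only the geometric mixture of the markets. This gives the critical ratio $\kappa^*$ of data to horizon at which the Markowitz rate becomes learnable. For observed regimes with known switching rates, we compute $\kappa^*$ and show that classical feedback rules with pre-trained coefficients need at least twice as much data. For complete elliptic factor markets on a torus, $\kappa^*$ is the largest ratio of two information rates, and it is finite even for nonparametric families.

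**Key words.** Reinforcement learning, mean–variance portfolio selection, sample complexity, Hellinger transform, approachability, regime switching.

## 1 Introduction

In a known Black–Scholes market with Sharpe ratio $\rho$, the least variance with which an investor can reach a given mean wealth is proportional to $1/(e^{\rho^2T}-1)$ (Zhou and Li (2000)). This exponential decay in the horizon is the main gain from dynamic MV investing. Wang and Zhou (2020) proposed to obtain it without knowing the market, by reinforcement learning (RL) over training episodes. Their goal was the global optimum of the pre-committed problem, and their motivation was that expected returns are very hard to estimate.

Their simulations use 20,000 episodes, each as long as the investment horizon. A long-term investor has a price history that is only a few horizons long. This raises a question that comes before the choice of any algorithm: how long must the record be for the MV optimum to be learnable at all, and what can be achieved with a shorter one?

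The subsequent literature addresses other regimes. Huang, Jia and Zhou (2024) develop RL methods for factor markets, and prove a sublinear regret bound in the Black–Scholes case, with the horizon fixed and the number of episodes growing. Li, Wang and Zhou (2026) treat no-shorting constraints, and Chen, Yu and Zhao (2026) design posterior-guided exploration for an unknown drift. De Franco, Nicolle and Pham (2018) solve the Bayesian problem for a constant drift and a given prior. Exponential decay of risk at long horizons has been studied for known models by Föllmer and Schachermayer (2007) and Du and Neufeld (2012). None of these works gives matching necessary and sufficient amounts of data in markets with stochastic investment opportunities.

The main contribution of this paper is such a characterization, for compact families of stationary markets satisfying assumptions (A1) and (A2) below. Suppose that we want to meet the mean target in every market $\theta$ of the family, with a variance decaying at rate $\alpha(\theta)>0$. For a prior $\pi$, average the *logarithms* of the market likelihoods. The resulting measure loses mass at a rate $I(\pi)$, and has its own optimal MV rate $V(\pi)$. We prove that a lower semicontinuous profile $\alpha$ is attainable from a record of length $\kappa T$ exactly when

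$$\int\alpha\,d\pi\le\kappa I(\pi)+V(\pi)\qquad\text{for every prior }\pi .$$

Necessity holds for model-based and model-free learners alike, with or without randomization. For sufficiency we construct an algorithm that keeps learning while it trades.

We then evaluate the critical ratio $\kappa^*$ in two classes of markets. With two or more observed regimes and Sharpe ratios up to $K$, the ratio grows like $K^2$, so no fixed number of episodes serves all such families. In this class, the feedback form used by Wang and Zhou (2020), with coefficients fixed by training, requires a ratio of at least $2\kappa^*$. In complete elliptic factor markets, each model has a "mirror" model. The Markowitz rate is learnable exactly when the record is at least as informative about the model, in Hellinger rates, as one horizon of mirror data would be. A bounded number of episodes then suffices, even if the risk premium is an unknown function.

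Several tools are borrowed. The mass of a geometric mixture is the Hellinger transform (Chernoff (1952), Torgersen (1991)). Passing from one inequality per prior to a single strategy is the idea of Blackwell's (1956) approachability theorem, which we use in a multiplicative version of the potential form in Cesa-Bianchi and Lugosi (2006). Biasing a likelihood by the optimal reward goes back to Kumar and Becker (1982). Training samples proportional to the test length were studied in hypothesis testing by Gutman (1989), and model-dependent target exponents by Feder and Merhav (2002). Our proof joins these ideas through a potential that controls the training record and the live trading loss with the same prior.

Section 2 sets up the problem. Section 3 states the characterization and proves necessity. Section 4 constructs the algorithm and proves sufficiency. Section 5 computes critical ratios, and Section 6 concludes.

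## 2 Formulation of Problem

### 2.1 Classical MV problem at long horizons

The investor observes a path $\omega=(R,F)$. Here $R$ is the continuous cumulative excess return of $d$ risky assets, with $R_0=0$. The observed factor $F$ is càdlàg in a Polish space, and may be trivial. Let $(\mathcal F_t)$ be the canonical filtration and $\vartheta_s\omega=(R_{s+\cdot}-R_s,F_{s+\cdot})$ the shift. A *market* is a shift-invariant law $P$ on paths.

A *strategy* on $[0,T]$ holds discounted dollar amounts $u_t$, which are adapted and change at finitely many stopping times. Its gain $G_t=\int_0^tu\cdot dR$ is then defined path by path. We require the gain to be bounded by a constant, which may depend on the strategy. Discounted wealth is $X_t=x_0+G_t$.

If $R$ is an Itô process with bounded coefficients, every gain with $\mathbb E\int_0^T|u|^2dt<\infty$ is an $L^2$ limit of such gains. To see this, approximate $u$ by bounded step processes and stop when $|G|$ reaches a large level. The classical optimal value is therefore unchanged in these models.

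Given a target $z>x_0$, the MV problem is

$$\inf_u\operatorname{Var}[X_T]\quad\text{subject to}\quad\mathbb E[X_T]\ge z.\tag{1}$$

Let $\Xi_T$ be the set of variables $\xi=1-G_T$, and put $j_T=\inf_{\xi\in\Xi_T}\mathbb E[\xi^2]$. Optimizing over the scale of a strategy gives $j_T=1/(1+SR_T^2)$, where $SR_T$ is the best Sharpe ratio of a terminal gain. The value of (1) is thus $(z-x_0)^2j_T/(1-j_T)$. We call

$$v=-\lim_{T\to\infty}T^{-1}\ln j_T$$

the *Markowitz rate*. When positive, it is the decay rate of the optimal variance.

### 2.2 MV problem with a training record

The true market belongs to a known family $\{P_\theta:\theta\in\Theta\}$, on which we make two assumptions.

**(A1)** $\Theta$ is a compact metric space, and for each $t$ the map $\theta\mapsto P_\theta|_{\mathcal F_t}$ is continuous in total variation.

**(A2)** There is $\Gamma\ge1$ such that, for all $\theta$ and $t$, the joint law of $\omega|_{[0,t]}$ and $\vartheta_{t+1}\omega$ under $P_\theta$ is at most $\Gamma$ times the product of its marginals.

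Assumption (A2) holds if the market coefficients are driven by a stationary Markov factor whose time-one transition density, relative to its invariant law, is at most $\Gamma$. Irreducible finite chains and elliptic diffusions on a torus are examples. The factor may be correlated with returns, and it may be partly or wholly hidden. In these examples, (A1) allows drifts and positive switching rates to vary continuously with $\theta$. It does not allow the volatility function of the observed processes to vary continuously, as this produces mutually singular laws.

Fix $\kappa\in[0,\infty)$. Before trading, the investor receives a path of length $\kappa T$ drawn from $P_\theta$, independently of the live path. There is no record if $\kappa=0$. A *learner* chooses, for each $T$, a strategy that depends measurably on the record and on an independent random seed. The strategy is adapted to the live path, so it can continue to learn.

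**Definition.** A profile $\alpha:\Theta\to(0,\infty]$ is *attainable at ratio $\kappa$* if some learner has the following two properties.

(i) For all large $T$ and all $\theta$, we have $\mathbb E_\theta[X_T]\ge z$ and $\operatorname{Var}_\theta[X_T]\le1$.

(ii) For every $\theta$, we have $\liminf_{T\to\infty}-T^{-1}\ln\operatorname{Var}_\theta[X_T]\ge\alpha(\theta)$.

The bound $1$ in (i) could be any positive constant. For integer $\kappa$, the record can be replaced by $\kappa$ independent episodes of length $T$. All results and proofs carry over, with $h_T^\kappa$ in place of $h_{\kappa T}$ below.

## 3 Solving the Learning Problem

### 3.1 Geometric mixtures of markets

Let $\nu_\theta=p_\theta\mu$ be measures with uniformly bounded masses and jointly measurable densities, where $\mu$ is a probability on a standard Borel space. For a probability $\pi$ on $\Theta$ and $0<\eta\le1$, define

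$$M^\pi_\eta=\Big(\int p_\theta^\eta\,\pi(d\theta)\Big)^{1/\eta}\mu,\qquad M^\pi_0=\exp\Big(\int\ln p_\theta\,\pi(d\theta)\Big)\mu.\tag{2}$$

These finite measures do not depend on the choice of $\mu$, and $M_\eta^\pi$ decreases to the *geometric mixture* $M_0^\pi$ as $\eta\downarrow0$.

**Lemma 1.**

*(a) The geometric mixture is monotone and positively homogeneous in the family $(\nu_\theta)$. The geometric mixture of product measures is the product of the geometric mixtures.*

*(b) The image of a geometric mixture under a measurable map is at most the geometric mixture of the images. In particular, its total mass is at most $\exp\int\ln\|\nu_\theta\|\,\pi(d\theta)$.*

*(c) If $\theta\mapsto\nu_\theta$ is continuous in total variation and $\eta>0$, then $\pi\mapsto M_\eta^\pi$ is continuous from the weak topology to total variation.*

**Proof.** Part (a) follows from (2).

For (b), condition under $\mu$ on the $\sigma$-field $\mathcal G$ generated by the map. Minkowski's inequality in $L^{1/\eta}$ gives

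$$\mathbb E_\mu\Big[\Big(\int p_\theta^\eta d\pi\Big)^{1/\eta}\,\Big|\,\mathcal G\Big]\le\Big(\int\mathbb E_\mu[p_\theta|\mathcal G]^\eta d\pi\Big)^{1/\eta}.$$

Now let $\eta\downarrow0$. A constant map gives the bound on the mass.

For (c), the inequality $|x^\eta-y^\eta|\le|x-y|^\eta$ implies

$$\|p^\eta-q^\eta\|_{1/\eta}\le\|p-q\|_1^\eta.\tag{3}$$

Thus $\theta\mapsto p_\theta^\eta$ is a continuous map from a compact space to $L^{1/\eta}(\mu)$, and its integral against $\pi$ is norm continuous in $\pi$. Finally, $f\mapsto f^{1/\eta}$ is Lipschitz from bounded subsets of $L_+^{1/\eta}$ to $L^1$. ∎

By (A1), the laws $P_\theta|_{\mathcal F_t}$ are dominated by a mixture of a countable dense subfamily, and they have jointly measurable densities. Write $M_{t,\eta}^\pi$ for their mixtures (2), and set

$$h_{t,\eta}(\pi)=\|M^\pi_{t,\eta}\|,\qquad j_{t,\eta}(\pi)=\inf_{\xi\in\Xi_t}\int\xi^2\,dM^\pi_{t,\eta}.$$

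We omit $\eta$ when it is zero. All these functions take values in $[0,1]$. They are upper semicontinuous in $\pi$, because Lemma 1(c) expresses each as an infimum of continuous functions.

**Lemma 2.** *The limits*

$$I(\pi)=-\lim_{t\to\infty}\frac{\ln h_t(\pi)}t,\qquad V(\pi)=-\lim_{t\to\infty}\frac{\ln j_t(\pi)}t$$

*exist in $[0,\infty]$. Along $n=2^r-1$, the sequences $(\Gamma h_n)^{1/(n+1)}$ and $(\Gamma j_n)^{1/(n+1)}$ decrease to $e^{-I}$ and $e^{-V}$. The Markowitz rate $v(\theta)=V(\delta_\theta)$ is lower semicontinuous.*

**Proof.** By Lemma 1(b), $h_t$ and $j_t$ are nonincreasing in $t$.

Take $\xi_1\in\Xi_s$ and $\xi_2\in\Xi_t$. Follow the first strategy, wait one unit of time, and then follow the second with its positions multiplied by $\xi_1$. This shows that $\xi=\xi_1\cdot(\xi_2\circ\vartheta_{s+1})$ belongs to $\Xi_{s+t+1}$.

Apply Lemma 1(b) to the map that retains the two trading periods. Then (A2) and Lemma 1(a) give

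$$\int\xi^2dM^\pi_{s+t+1}\le\Gamma\int\xi_1^2dM_s^\pi\int\xi_2^2dM_t^\pi.$$

Hence $\Gamma j_{s+t+1}\le(\Gamma j_s)(\Gamma j_t)$. Taking $\xi_1=\xi_2=1$ gives the same inequality for $h$. The limits exist by Fekete's lemma and monotonicity in $t$, and the case $s=t$ gives the decreasing sequences. Finally, $v$ is a supremum of lower semicontinuous functions. ∎

The *information rate* $I(\pi)$ measures how fast data separate the markets charged by $\pi$. The rate $V(\pi)$ is the value of an ordinary quadratic problem under one given measure. Neither definition involves a learner.

### 3.2 The attainable rates

We use the convention $0\cdot\infty=0$.

**Theorem 1.** *Assume (A1) and (A2). A lower semicontinuous profile $\alpha:\Theta\to(0,\infty]$ is attainable at ratio $\kappa$ if and only if*

$$\int\alpha\,d\pi\le\kappa I(\pi)+V(\pi)\quad\text{for every probability }\pi\text{ on }\Theta.\tag{4}$$

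Sufficiency is proved in Section 4. Necessity follows from a bound that holds at every horizon.

**Theorem 2.** *Under (A1), suppose that a learner satisfies $\mathbb E_\theta[X_T]\ge z$ for all $\theta$, and that $\sup_\theta\operatorname{Var}_\theta[X_T]<\infty$. Then, for every $\pi$,*

$$\exp\int\ln\operatorname{Var}_\theta[X_T]\,\pi(d\theta)\ \ge\ (z-x_0)^2\,h_{\kappa T}(\pi)\,j_T(\pi),\tag{5}$$

*where the factor $h_{\kappa T}$ is omitted if $\kappa=0$.*

**Proof.** Let $\tau$ be the first time at which wealth reaches $z$, and put $\xi=(z-X_{T\wedge\tau})/(z-x_0)$. For each record and seed, $\xi\in\Xi_T$. Since wealth is continuous, either $\xi=0$, or $\tau>T$ and $X_T<z\le\mathbb E_\theta[X_T]$. Consequently

$$(z-x_0)^2\,\mathbb E_\theta[\xi^2]\le\operatorname{Var}_\theta[X_T].$$

Apply Lemma 1(b) to the joint laws of record, seed and live path, multiplied by $\xi^2$. By Lemma 1(a),

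$$\exp\int\ln\mathbb E_\theta[\xi^2]\,d\pi\ \ge\ \mathbb E_{\rm seed}\iint\xi^2\,dM^\pi_T\,dM^\pi_{\kappa T}.$$

The inner integral is at least $j_T(\pi)$, which proves (5). ∎

To obtain (4), apply $-T^{-1}\ln$ to (5) and use Fatou's lemma. The integrands are nonnegative by property (i).

Taking $\alpha=v$ in Theorem 1 answers the question raised in the introduction.

**Theorem 3.** *Assume (A1) and (A2), and let $v$ be positive and bounded. Define*

$$\kappa^*=\sup\left\{\frac{\int v\,d\pi-V(\pi)}{I(\pi)}\ :\ \int v\,d\pi>V(\pi)\right\},\tag{6}$$

*with $\sup\emptyset=0$, $x/0=\infty$ and $x/\infty=0$.*

*If $\kappa>\kappa^*$, one learner attains the Markowitz rate in every market of the family.*

*If $\kappa<\kappa^*$, there is $\Delta>0$ such that, for all large $T$, every learner meeting the target in all markets satisfies*

$$\sup_\theta e^{v(\theta)T}\operatorname{Var}_\theta[X_T]\ge e^{\Delta T}.$$

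**Proof.** In the first case (4) holds for $\alpha=v$, which is lower semicontinuous by Lemma 2. In the second case, choose a prior that violates (4) and apply (5). If the variances are unbounded in $\theta$, the claim is immediate. ∎

The numerator in (6) measures the conflict between the markets, that is, the rate lost by trading in all of them with one strategy. The denominator is the rate at which the record resolves this conflict. Theorem 2 places no restriction on how the record is used. Learning a policy directly, without estimating the model, therefore cannot lower the threshold.

## 4 Learning Algorithm Design

Condition (4) supplies a good strategy for each prior, whereas we need one learner that is good in every market. In this section $\alpha$ is continuous, finite and satisfies (4), and $\varepsilon>0$ is fixed. Lower semicontinuous profiles are treated at the end.

### 4.1 A one-block inequality

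We first reduce (4) to a finite problem on a block of fixed length.

**Lemma 3.** *There exist*

- *an integer $n$, a number $\eta\in(0,1]$ and a finite menu $\mathcal X\subset\Xi_n$;*
- *finitely many disjoint sets $a\in\mathcal F_n$, forming an alphabet $\mathcal A$ whose union has probability one in every market;*
- *functions $f_\xi:\mathcal A\to[0,\infty)$ with $\xi^2\le f_\xi(a)$ on $a$, for $\xi\in\mathcal X$;*
- *numbers $\alpha_i$ and functions $q_i:\mathcal A\to(0,\infty)$, for $1\le i\le k$,*

*with the following properties. For every $\theta$, there is an index $i$ such that*

$$\alpha(\theta)\le\alpha_i+\varepsilon,\qquad P_\theta(a)\le q_i(a)\quad\text{for all }a\in\mathcal A.\tag{7}$$

*Moreover, put $\ell=n+1$ and $m_\pi(a)=\big(\sum_i\pi_iq_i(a)^\eta\big)^{1/\eta}$. Then every probability vector $\pi$ on $\{1,\dots,k\}$ satisfies*

$$e^{\ell\sum_i\pi_i\alpha_i}\Big(\sum_am_\pi(a)\Big)^\kappa\min_{\xi\in\mathcal X}\sum_af_\xi(a)m_\pi(a)\ \le\ \Gamma^{-1-\kappa}e^{\varepsilon\ell}.\tag{8}$$

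**Proof.** On the compact set of priors, consider the upper semicontinuous functions

$$U_{n,\eta}(\pi)=e^{\int\alpha\,d\pi}\Big[(\Gamma h_{n,\eta}(\pi))^\kappa\,\Gamma j_{n,\eta}(\pi)\Big]^{1/(n+1)},$$

where $0^0=1$. By Lemma 2 and (4), $U_{n,0}$ decreases along $n=2^r-1$ to a limit that is at most $1$. The nested compact sets $\{U_{n,0}\ge e^\varepsilon\}$ have empty intersection, so one of them is empty. Fix this $n$.

As $\eta\downarrow0$, $U_{n,\eta}$ decreases to $U_{n,0}$, because the infima over $\eta$ and $\xi$ commute. The same compactness argument gives $\eta>0$ with $U_{n,\eta}<e^\varepsilon$ everywhere.

For each prior, some $\xi\in\Xi_n$ witnesses this strict inequality. By Lemma 1(c), it does so on a neighborhood of that prior. A finite subcover gives a menu $\mathcal X$ with

$$\max_\pi\ e^{\ell\int\alpha\,d\pi}\,\|M^\pi_{n,\eta}\|^\kappa\min_{\xi\in\mathcal X}\int\xi^2dM^\pi_{n,\eta}\ <\ \Gamma^{-1-\kappa}e^{\varepsilon\ell}.\tag{9}$$

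We now discretize, keeping $n$, $\eta$ and $\mathcal X$ fixed. Let $\delta>0$. The densities $p_\theta$ on $\mathcal F_n$ form a compact subset of $L^1(\mu)$. Hence there is a finite partition $\mathcal A$ such that

$$\|\mathbb E_\mu[p_\theta|\mathcal A]-p_\theta\|_1\le\delta\quad\text{for all }\theta,$$

and such that each $\xi^2$, $\xi\in\mathcal X$, oscillates by at most $\delta$ on each cell. Discard the $\mu$-null cells, and let $f_\xi(a)=\sup_a\xi^2$.

By (A1) and compactness, there are points $\theta_1,\dots,\theta_k$ for which (7) holds with

$$\alpha_i=\alpha(\theta_i),\qquad q_i(a)=P_{\theta_i}(a)+\delta\mu(a).$$

The function equal to $q_i(a)/\mu(a)$ on each cell $a$ is within $2\delta$ of $p_{\theta_i}$ in $L^1(\mu)$. The $\eta$-mixture of these functions with weights $\pi$ gives mass $m_\pi(a)$ to $a$. By (3), its distance in total variation from the $\eta$-mixture of the $P_{\theta_i}$ tends to zero with $\delta$, uniformly in $k$ and $\pi$. Since (9) is strict, (8) holds for small $\delta$. ∎

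### 4.2 The tempered MV algorithm

Let $J=\lfloor T/\ell\rfloor$ and $N=\lfloor\kappa J\rfloor$, with $T$ large. Block $j$ of a path is the interval $[(j-1)\ell,(j-1)\ell+n]$. Its *label* is the element of $\mathcal A$ containing the shifted path. Put $w=2z-x_0$.

**Algorithm 1 (Tempered MV).**

1. Compute the empirical distribution $H$ of the labels of the first $N$ blocks of the record. Set
$$D_i=\sum_aH(a)\ln\frac{H(a)}{q_i(a)},\qquad\gamma_i=\exp(\ell\alpha_i-\kappa D_i),\qquad s_{i,0}=1.$$
If $\kappa=0$, take $D_i=0$.

2. For each live block $j=1,\dots,J$:
   - Form the probability vector $\pi^j$ with $\pi^j_i\propto(s_{i,j-1}\gamma_i)^\eta$.
   - Choose $\xi_j\in\mathcal X$ minimizing $\sum_af_\xi(a)m_{\pi^j}(a)$.
   - Trade the strategy of $\xi_j$ during the block, with positions multiplied by $w-X_{(j-1)\ell}$.
   - Observe the label $a_j$, and update $s_{i,j}=s_{i,j-1}\gamma_iq_i(a_j)$.

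No position is held outside the blocks. Trading stops on the null event that a block has no label.

The weights form a posterior raised to a small power and biased toward markets with demanding target rates. The evidence in the record enters in $J$ equal installments, one before each live block. This is what makes the two terms of (4) appear with the same prior.

The terminal wealth is

$$X_T=w-(w-x_0)\xi,\qquad\xi=\prod_{j=1}^J\xi_j\circ\vartheta_{(j-1)\ell}.\tag{10}$$

**Theorem 4.** *Assume (A1) and (A2), and let $\alpha$ be a finite continuous profile satisfying (4). There is a constant $C$, independent of $T$ and $\theta$, such that Algorithm 1 satisfies*

$$\mathbb E_\theta[\xi^2]\le C\,T^{|\mathcal A|}\,e^{-(\alpha(\theta)-2\varepsilon)T}$$

*for all large $T$ and all $\theta$.*

**Proof.** Fix the record, and define the potential $\Phi_j=\big(\sum_is_{i,j}^\eta\big)^{1/\eta}$. Write $\pi=\pi^j$ and $S=\sum_i(s_{i,j-1}\gamma_i)^\eta$. Then

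$$\Phi_j=S^{1/\eta}m_\pi(a_j),\qquad\Phi_{j-1}^\eta=S\sum_i\pi_i\gamma_i^{-\eta}\ge S\prod_i\gamma_i^{-\eta\pi_i},$$

where the last step compares arithmetic and geometric means. Therefore

$$\Phi_j\le\Phi_{j-1}\,m_\pi(a_j)\exp\Big(\ell\sum_i\pi_i\alpha_i-\kappa\sum_i\pi_iD_i\Big).$$

If $\kappa>0$, Jensen's inequality gives

$$-\sum_i\pi_iD_i=\sum_{a:H(a)>0}H(a)\ln\frac{\prod_iq_i(a)^{\pi_i}}{H(a)}\le\ln\sum_a\prod_iq_i(a)^{\pi_i}\le\ln\sum_am_\pi(a).$$

By (8) and the choice of $\xi_j$, it follows that, whatever the earlier labels,

$$\sum_{a_j\in\mathcal A}f_{\xi_j}(a_j)\,\Phi_j\le\Gamma^{-1-\kappa}e^{\varepsilon\ell}\,\Phi_{j-1}.$$

Summing successively over $a_J,\dots,a_1$ and using $\Phi_0=k^{1/\eta}$, we obtain

$$\sum_{a_1,\dots,a_J}\Phi_J\prod_jf_{\xi_j}(a_j)\le k^{1/\eta}\,\Gamma^{-(1+\kappa)J}e^{\varepsilon T}.\tag{11}$$

Now fix $\theta$, and choose $i$ as in (7). By (A2) and stationarity, the live labels equal $a_1,\dots,a_J$ with probability at most

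$$\Gamma^J\prod_jq_i(a_j)=\Gamma^J\gamma_i^{-J}s_{i,J}\le\Gamma^J\gamma_i^{-J}\Phi_J.$$

Thus (11) yields

$$\mathbb E_\theta[\xi^2\mid\text{record}]\le k^{1/\eta}\,\Gamma^{-\kappa J}\exp\big(\varepsilon T-J\ell\alpha_i+\kappa JD_i\big).\tag{12}$$

It remains to average over the record when $\kappa>0$. At most $\exp(-N\sum_aH(a)\ln H(a))$ label sequences have empirical distribution $H$. By (A2) and (7), the probability of observing $H$ is therefore at most $\Gamma^Ne^{-ND_i}$.

Since $q_i>0$, the number $D_i$ is bounded uniformly in $H$. Also $0\le\kappa J-N<1$. Hence each $H$ contributes at most $Ce^{\varepsilon T-J\ell\alpha_i}$ to the expectation of (12). There are at most $(N+1)^{|\mathcal A|}$ values of $H$. The theorem follows from $J\ell>T-\ell$ and (7). ∎

**Proof of sufficiency in Theorem 1.** A positive lower semicontinuous $\alpha$ on $\Theta$ is the increasing limit of finite continuous profiles $\alpha^{(r)}$, all bounded below by one constant $\underline\alpha>0$. Each of them satisfies (4).

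Take $\varepsilon_r\downarrow0$ with $\varepsilon_r\le\underline\alpha/6$. By Theorem 4, there are $T_r\uparrow\infty$ such that the algorithm built for $(\alpha^{(r)},\varepsilon_r)$ satisfies

$$\mathbb E_\theta[\xi^2]\le e^{-(\alpha^{(r)}(\theta)-3\varepsilon_r)T}\quad\text{for all }\theta\text{ and }T\ge T_r.$$

Use this algorithm for $T_r\le T<T_{r+1}$. Then $\sup_\theta\mathbb E_\theta[\xi^2]\le e^{-\underline\alpha T/2}$. For large $T$ we have $\mathbb E_\theta[\xi]\le1/2$, so (10) gives $\mathbb E_\theta[X_T]\ge z$. Moreover, $\operatorname{Var}_\theta[X_T]\le(w-x_0)^2\mathbb E_\theta[\xi^2]$. Properties (i) and (ii) follow. ∎

## 5 Critical Ratios in Two Classes of Markets

In this section

$$dR_t=\sigma(F_t)\,dB_t,\qquad dB_t=\rho(F_t)\,dt+dW_t,$$

where $W$ is a $d$-dimensional Brownian motion and $\sigma$ is known and invertible. The unknown parameter is the function $\rho$. We abbreviate $\int_0^Tf(F_t)dt$ to $\int_0^Tf$. For a prior $\pi$, put

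$$\bar\rho=\int\rho\,d\pi,\qquad g=\frac12\int|\rho-\bar\rho|^2d\pi.$$

When the law of $F_0$ does not depend on $\rho$, averaging the Girsanov exponents gives

$$M_T^\pi=\exp\Big(-\int_0^Tg\Big)P_{\bar\rho}.\tag{13}$$

The geometric mixture is thus the average market, discounted at a rate that measures the disagreement between the models at the current value of the factor.

### 5.1 The regime-switching case

Let $F$ be a stationary irreducible Markov chain on a finite set $E$, with known generator, and independent of $W$. This is the incomplete market of Zhou and Yin (2003). For $0<K_0\le K$, take

$$\Theta=\{\rho:E\to\mathbb R^d\ :\ K_0\le|\rho(y)|\le K\text{ for all }y\}.$$

Both (A1) and (A2) hold. For $f:E\to\mathbb R$, define

$$\lambda(f)=-\lim_{T\to\infty}T^{-1}\ln\mathbb E\exp\Big(-\int_0^Tf\Big).$$

Thus $-\lambda(f)$ is the principal eigenvalue of the generator minus $\operatorname{diag}(f)$. The function $\lambda$ is concave and nondecreasing. It satisfies $\lambda(0)=0$ and $\lambda(f+x)=\lambda(f)+x$ for constants $x$, and it is positive on nonzero nonnegative functions. Let $\nu_y$ be the rate of leaving regime $y$.

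**Theorem 5.** *For this family, the Markowitz rate is attainable if and only if $\kappa\ge\kappa^*$, where*

$$\kappa^*=\max_{\emptyset\ne A\subseteq E}\ \max_{s\in[K_0^2,K^2]^E}\ \frac{\lambda(s)-\lambda(s-\frac12s\mathbf 1_A)}{\lambda(\frac12s\mathbf 1_A)}.\tag{14}$$

*Moreover,*

$$\max_y\frac{K^2/2-\nu_y}{\lambda(\frac12K^2\mathbf 1_y)}\le\kappa^*\le\max_y\frac{K^2/2}{\lambda(\frac12K^2\mathbf 1_y)}.\tag{15}$$

*If $|E|\ge2$, the limits $\lambda_y=\lim_{x\to\infty}\lambda(x\mathbf 1_y)$ are positive and finite, and $\kappa^*\sim K^2/(2\min_y\lambda_y)$ as $K\to\infty$.*

**Proof.** By (13), $I(\pi)=\lambda(g)$.

To find $V$, condition on the whole path of $F$. In the market $P_0$ with $\rho=0$, every $\xi\in\Xi_T$ has conditional mean one. The Cauchy–Schwarz inequality gives

$$\mathbb E_{\bar\rho}[\xi^2|F]\ge\frac1{\mathbb E_{\bar\rho}[(dP_0/dP_{\bar\rho})^2|F]}=\exp\Big(-\int_0^T|\bar\rho|^2\Big).$$

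Equality holds for the stochastic exponential $\mathcal E(-\int\bar\rho\cdot dB)_T$, which lies in the $L^2(P_{\bar\rho})$ closure of $\Xi_T$. Put $s=\int|\rho|^2d\pi=|\bar\rho|^2+2g$. We conclude that

$$V(\pi)=\lambda(s-g),\qquad v(\rho)=\lambda(|\rho|^2).$$

Condition (4) for $\alpha=v$ therefore reads

$$\int\lambda(|\rho|^2)\,d\pi\le\kappa\lambda(g)+\lambda(s-g).\tag{16}$$

Given $s$ and $A$, take two markets with $|\rho|^2=s$ that agree outside $A$ and have opposite signs on $A$. With equal prior weights, $g=\frac12s\mathbf 1_A$ and the left side of (16) is $\lambda(s)$. So $\kappa$ must be at least the right side of (14).

Conversely, let $\kappa$ be at least this value, and let $\pi$ be arbitrary. By concavity, the left side of (16) is at most $\lambda(s)$. For fixed $s$, the function

$$g\mapsto\lambda(s)-\lambda(s-g)-\kappa\lambda(g)$$

is convex on the box $0\le g\le s/2$. It is nonpositive at every vertex, and hence on the whole box. This proves (16), and thus (14).

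For the lower bound in (15), take $s\equiv K^2$ and $A=\{y\}$. Restricting the expectation to paths that stay at $y$ gives $\lambda(K^2-\frac12K^2\mathbf 1_y)\le K^2/2+\nu_y$.

For the upper bound, let $g=\frac12s\mathbf 1_A$ attain its maximum $x\le K^2/2$ at $y$. The numerator in (14) is at most $x$. By monotonicity and concavity, the denominator is at least $(2x/K^2)\lambda(\frac12K^2\mathbf 1_y)$.

Finally, $\lambda(x\mathbf 1_y)\le\nu_{y'}$ for any $y'\ne y$. Hence $\lambda_y$ is finite, and (15) gives the asymptotic formula. ∎

The threshold does not depend on the number of assets. The hardest instance is a pair of markets that differ only in the sign of the risk premium in some regimes.

With two regimes, $1/\lambda_y$ is the mean waiting time for regime $y$. For large $K$, the record must then be long enough to contain about $K^2T/2$ visits to the rarer regime. The eigenvalue is explicit:

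$$\lambda(f)=\tfrac12\Big(f_0+f_1+\nu_0+\nu_1-\sqrt{(f_0+\nu_0-f_1-\nu_1)^2+4\nu_0\nu_1}\Big).$$

Suppose that crises arrive at rate $\nu_0=0.1$ per year and end at rate $\nu_1=1$. Taking $s\equiv K^2$ and $A=\{1\}$ in (14) gives $\kappa^*>2.3$ for $K=1$, and $\kappa^*>43$ for $K=3$.

We next consider learners that output a rule of the classical form

$$u_t=-\sigma(F_t)^{-\top}\beta_t\,(X_t-w).\tag{17}$$

Here $w\ge x_0$ and $\beta$ may depend in any measurable way on the record and the seed. The coefficient $\beta$, with $\int_0^T|\beta|^2<\infty$, may also depend on time and on past regimes, but not on live returns. This is the form of the mean policy of Wang and Zhou (2020), and of the plug-in rule estimated from the record. Attainability is defined by (i) and (ii) as before.

**Theorem 6.** *For the family of Theorem 5, a learner of the form (17) can attain the Markowitz rate only if $\kappa\ge2\kappa^*$.*

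**Proof.** Condition on the record, the seed and the live regime path. Put

$$a=\int_0^T|\beta|^2,\qquad Y=(w-x_0)^2(1-e^{-a}).$$

Since $X_T-w=(x_0-w)\mathcal E(-\int\beta\cdot dB)_T$, the conditional variance of $X_T$ is $Y\exp\int_0^T(|\beta|^2-2\beta\cdot\rho)$. The conditional mean gain is

$$(w-x_0)\big(1-e^{-\int_0^T\beta\cdot\rho}\big)\le(w-x_0)\min(1,K\sqrt{Ta})\le(1+K\sqrt T)\sqrt{2Y}.$$

Let $y_T=(z-x_0)^2/[8(1+K\sqrt T)^2]$. If $Y\le y_T$, the conditional mean falls short of $z$ by at least $(z-x_0)/2$. Set $\beta'=0$ in this case and $\beta'=\beta$ otherwise. This choice does not depend on $\rho$. In both cases, the conditional expectation of $(X_T-\mathbb E_\rho[X_T])^2$ is at least

$$y_T\exp\int_0^T(|\beta'|^2-2\beta'\cdot\rho).$$

Take the pair $\rho_\pm$ that attains (14), with the uniform prior $\pi$. The geometric mean of the two lower bounds is at least $y_T\exp(-\int_0^T|\bar\rho|^2)$. By the Cauchy–Schwarz inequality,

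$$\sqrt{\operatorname{Var}_{\rho_+}[X_T]\operatorname{Var}_{\rho_-}[X_T]}\ge y_T\,h_{\kappa T}(\pi)\,\mathbb E\exp\Big(-\int_0^T|\bar\rho|^2\Big).$$

Attaining the Markowitz rate therefore requires $\kappa\lambda(g)\ge\lambda(s)-\lambda(s-2g)$. By concavity, the right side is at least $2[\lambda(s)-\lambda(s-g)]=2\kappa^*\lambda(g)$. ∎

The form (17) is exactly optimal when the market is known. Theorem 6 shows that using it to parametrize a learned policy at least doubles the data requirement, however its coefficients are trained.

### 5.2 The complete factor market case

Now let $F$ take values in a torus and satisfy

$$dF_t=b(F_t)\,dt+c(F_t)\,dB_t.$$

The functions $b,c,\sigma$ are known and smooth, and $cc^\top$ is positive definite. For a Lipschitz function $\rho$, let $P_\rho$ be the stationary market. Denote by $m_\rho$ the invariant law of the factor and by $\mathcal L_\rho$ its generator.

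Let $\Theta$ be a set of functions that are bounded by $K$, share a Lipschitz constant, and form a closed set in the uniform norm. Assume that $\Theta$ has at least two elements and does not contain the zero function. It may be infinite-dimensional.

We use the following standard facts for Lipschitz $r$ and $f$ (Aronson (1967), Gilbarg and Trudinger (2001), Pinsky (1995)). Their constants depend only on $b$, $c$ and the uniform norms of $r$ and $f$.

- The time-one transition density of $\mathcal L_r$, and hence the density of $m_r$, is bounded above and away from zero. In particular, $m_r$ satisfies a Poincaré inequality.
- The operator $\mathcal L_r+f$ has a simple principal eigenvalue $\Lambda(r,f)$, with a $C^2$ eigenfunction $e^\varphi$. The gradient $\nabla\varphi$ is bounded, by the Harnack inequality and $W^{2,p}$ estimates. Thus $\mathbb E_r[\exp\int_0^Tf\mid F_0]\asymp e^{\Lambda(r,f)T}$, where $\asymp$ means equality up to factors bounded above and away from zero.

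The first fact gives (A2). Together with Girsanov's theorem it gives (A1), since the invariant laws of kernels with a common minorization depend continuously on the kernels. It also shows that (13) holds with $\asymp$ in place of equality.

Let $e^{\varphi_\rho}$ be the principal eigenfunction of $\mathcal L_{-\rho}+|\rho|^2$. We define the *mirror* of $\rho$ by

$$\rho^\circ=-\rho+c^\top\nabla\varphi_\rho.$$

The mirror depends continuously on $\rho\in\Theta$, by simplicity of the eigenvalue and elliptic estimates. Let $I^\circ(\pi)$ be the information rate of the family $\{P_{\rho^\circ}\}$ under the prior $\pi$.

**Theorem 7.** *For this family, $v(\rho)=\Lambda(-\rho,|\rho|^2)>0$ and $V(\pi)=\int v\,d\pi-I^\circ(\pi)$. The Markowitz rate is attainable if and only if*

$$\kappa\ge\kappa^*=\sup_{\pi\text{ not a point mass}}\frac{I^\circ(\pi)}{I(\pi)}.\tag{18}$$

*Moreover, $0<\kappa^*\le C$, where $C$ depends only on $b$, $c$ and $K$.*

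**Proof.** *Step 1: the rates.* Put

$$Z_\rho=\exp\Big(-\int_0^T\rho\cdot dB+\frac12\int_0^T|\rho|^2\Big)\asymp\frac{dP_0}{dP_\rho}.$$

Itô's formula for $\varphi_\rho(F)$ and the eigenvalue equation give

$$Z_\rho=\mathcal E\Big(\int\rho^\circ\cdot dB\Big)_T\exp\big(\Lambda(-\rho,|\rho|^2)T+\varphi_\rho(F_0)-\varphi_\rho(F_T)\big).\tag{19}$$

Let $L=dM_T^\pi/dP_0$. Every $\xi\in\Xi_T$ has $\mathbb E_0[\xi|F_0]=1$, so

$$\mathbb E_0[\xi^2L|F_0]\ge1/\mathbb E_0[L^{-1}|F_0].$$

Equality holds for $\xi=L^{-1}/\mathbb E_0[L^{-1}|F_0]$. This variable has moments of all orders. By martingale representation, it lies in the $L^2(P_{\bar\rho})$ closure of $\Xi_T$. Hence $j_T(\pi)=\mathbb E_0\big[1/\mathbb E_0[L^{-1}|F_0]\big]$.

Now $L^{-1}\asymp\exp\int\ln Z_\rho\,d\pi$. By (19), and by (13) applied to the mirror family,

$$\mathbb E_0[L^{-1}|F_0]\asymp\exp\Big(T\int\Lambda(-\rho,|\rho|^2)\,d\pi-TI^\circ(\pi)\Big).$$

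This proves the formulas for $v$ and $V$. Jensen's inequality applied to $\mathbb E_0[Z_\rho]$ gives $v(\rho)\ge\frac12m_0(|\rho|^2)>0$. Condition (4) for $\alpha=v$ becomes $I^\circ\le\kappa I$.

*Step 2: a lower bound on $I$.* We first show that

$$\Lambda(r,f)\le m_r(f)+C\int f^2dy,\tag{20}$$

where $C$ depends only on $b$, $c$ and the uniform norms of $r$ and $f$.

Normalize the eigenfunction $\psi$ by $m_r(\psi^2)=1$, and put $\bar\psi=m_r(\psi)$. Invariance of $m_r$ gives

$$\Lambda(r,f)-m_r(f)=m_r\big((f-m_r(f))(\psi^2-\bar\psi^2)\big)-\tfrac12m_r(|c^\top\nabla\psi|^2).$$

Since $\psi$ is bounded, the first term is at most $C\|f\|_2\|\psi-\bar\psi\|_2$. By the Poincaré inequality, the subtracted term is at least $\|\psi-\bar\psi\|_2^2/C$. Maximizing over $\|\psi-\bar\psi\|_2$ proves (20).

By (13), $I(\pi)=-\Lambda(\bar\rho,-g)$, which is at least $-\Lambda(\bar\rho,-tg)$ for $0<t\le1$. Since $0\le g\le K^2/2$, inequality (20) with a small fixed $t$ gives

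$$I(\pi)\ge C^{-1}\int g\,dy.\tag{21}$$

Thus $I(\pi)>0$ unless $\pi$ is a point mass, and (18) follows from Theorem 1.

*Step 3: finiteness.* Put $\delta=\rho-\bar\rho$, and let $r$ be the mirror of $\bar\rho$. Write $v(\bar\rho)=\Lambda(-\bar\rho,|\bar\rho|^2)$. Applying (19) to $\bar\rho$, we obtain

$$\mathbb E_0[Z_\rho]\asymp e^{v(\bar\rho)T}\,\mathbb E_r\exp\Big(-\int_0^T\delta\cdot dW+\int_0^T\big(\delta\cdot(\bar\rho-r)+\tfrac12|\delta|^2\big)\Big),$$

where $W$ is the Brownian motion of $P_r$. The variable $\exp(-\int_0^T\delta\cdot dW-\int_0^T|\delta|^2)$ has second moment one. The Cauchy–Schwarz inequality and (20) therefore give

$$v(\rho)-v(\bar\rho)\le\tfrac12\Lambda\big(r,\,2\delta\cdot(\bar\rho-r)+3|\delta|^2\big)\le m_r\big(\delta\cdot(\bar\rho-r)\big)+C\int|\delta|^2dy.$$

The linear term vanishes when we integrate against $\pi$. Also $V(\pi)\ge v(\bar\rho)$, by (13). Hence

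$$I^\circ(\pi)=\int v\,d\pi-V(\pi)\le C\int g\,dy.$$

Together with (21), this bounds $\kappa^*$.

*Step 4: positivity.* Take distinct $\rho_1,\rho_2\in\Theta$ with the uniform prior. If their mirrors coincided, (19) would give $dP_{\rho_2}/dP_{\rho_1}\asymp e^{(v(\rho_1)-v(\rho_2))T}$. Both are probability measures, so this ratio would be bounded above and away from zero uniformly in $T$. Then $I(\pi)=0$, contradicting (21).

The mirrors therefore differ, and (21) applied to the mirror family gives $I^\circ(\pi)>0$. ∎

In (19), the mirror market describes the paths that carry the variance of the optimal portfolio. These paths are rare in the real market, so the learner must infer their law from data that look different. Formula (18) is the exchange rate between the two kinds of data. It resembles the ratios of Rényi divergences that govern the comparison of experiments in large samples (Mu, Pomatto, Strack and Tamuz (2021)).

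## 6 Conclusions

For compact families of stationary markets satisfying (A1) and (A2), we have characterized the positive, lower semicontinuous profiles of variance decay rates that can be learned from a record proportional to the horizon. The learning problem reduces to ordinary quadratic problems under geometric mixtures. The resulting data threshold is explicit for observed regimes. In complete elliptic factor markets, it is bounded independently of the number of unknown parameters.

The results concern exponential rates. The lower-order terms in Theorem 4 depend on the family and may be large. The menu in Algorithm 1 comes from a compactness argument, and we make no claim of computational efficiency. As in the classical MV problem, wealth may become negative. Assumption (A2) excludes unbounded factors such as Ornstein–Uhlenbeck processes. Extending Theorem 1 to such factors, and finding the second-order terms at the critical ratio, are left open.
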